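# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR BROYDEN'S METHOD WITH PROJECTED UPDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Gay–Schnabel theorem that Broyden's method with projected updates, restarts and unit steps is locally Q-superlinearly convergent. The hypotheses are the original ones: the Jacobian is nonsingular and Hölder continuous at a zero, and the starting point and matrix are close to that zero and its Jacobian. One telescoping identity gives both the boundedness of the matrices and the superlinear rate. No bounded deterioration theorem or Dennis–Moré characterization is used.

## CONTENTS

1. Introduction
2. The Method and Its Basic Properties
3. Local Q-Superlinear Convergence
4. Comparison with Earlier Proofs
5. Summary and Conclusions
6. References

## 1. Introduction

Suppose that we wish to solve

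$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

using values of $F$ alone. A quasi-Newton method keeps a matrix $B_i$ in place of the Jacobian $F'(x_i)$ and iterates

$$x_{i+1}=x_i-B_i^{-1}F(x_i). \tag{1.2}$$

Broyden [1965] corrects $B_i$ by a matrix of rank one so that $B_{i+1}s_i=y_i$, where $s_i$ is the latest step and $y_i$ is the resulting change in $F$. Broyden, Dennis, and Moré [1973] proved that, under standard local assumptions, the iterates converge Q-superlinearly to a zero $x^*$, meaning that $\|x_{i+1}-x^*\|/\|x_i-x^*\|\to0$.

Gay and Schnabel [1977] modified the correction so that it also preserves the equations $B_{i+1}s_j=y_j$ for all steps since the last restart. Their main result, Theorem 4.5 of that paper, says that local Q-superlinear convergence survives this change. Their proof extends the bounded deterioration theory of Broyden, Dennis, and Moré and then verifies the criterion of Dennis and Moré [1974]. Related multipoint methods were analyzed by Schnabel [1983] and Burdakov [1986]. The closest later argument known to us is that of Burdakov and Kamandi [2018], who treat a version with a line search.

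In this paper we prove the Gay–Schnabel theorem directly, with no added hypothesis. The update changes $B_i$ in a single direction. Hence the squared Frobenius error changes by exactly the new squared error in that direction minus the old one. Near the solution the new errors have a small sum of squares. Adding up the changes therefore shows at once that the matrices stay near $F'(x^*)$ and that the old errors are square summable, and this gives the theorem.

The ingredients have precedents. Orthogonal splitting of the Frobenius norm is used in [Broyden, Dennis & Moré, 1973]. For Broyden's own update, estimates of the squared norm and the resulting rates $(c/k)^{k/2}$ are known; see [Griewank, 1987] and [Lin, Ye & Zhang, 2021]. The latter paper also scales by $F'(x^*)^{-1}$, as we do. Measuring the independence of steps by a determinant is classical [Ortega & Rheinboldt, 1970, Chapter 11]. Burdakov and Kamandi apply this to projected updates, and they also bound the residual by the size of the update. Our contribution is to arrange these ideas so that the auxiliary constructions and general convergence theorems are no longer needed.

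Section 2 states the method and proves its algebraic properties. Section 3 proves the theorem. Section 4 compares the proof with earlier ones, and Section 5 sums up.

Throughout, $\|\cdot\|$ is the Euclidean vector norm or the matrix norm it induces, and $\|\cdot\|_F$ is the Frobenius norm. Thus $\|M\|_F^2=\sum_j\|Mw_j\|^2$ for every orthonormal basis $w_1,\dots,w_n$. Beyond elementary linear algebra we use two textbook facts:

- *Hadamard's inequality.* A square matrix whose columns are unit vectors has determinant at most 1 in absolute value.
- *The mean value inequality.* If $R$ is differentiable with $\|R'\|\le L$ on a convex set, then $\|R(x)-R(z)\|\le L\|x-z\|$ on that set.

## 2. The Method and Its Basic Properties

The following is Algorithm II of [Gay & Schnabel, 1977], with the unit steps assumed in their theorem. We stop only at an exact zero, since a positive stopping tolerance merely truncates the sequence.

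**Algorithm.** Given $x_0\in\mathbb R^n$, $B_0\in\mathbb R^{n\times n}$ and $\tau>1$, put $\ell_{-1}=0$. For $i=0,1,2,\dots$, stop if $F(x_i)=0$, and otherwise compute

$$s_i=-B_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad y_i=F(x_{i+1})-F(x_i), \tag{2.1a}$$

$$Q_i=\sum_{j=\ell_{i-1}}^{i-1}\frac{\hat s_j\hat s_j^T}{\hat s_j^T\hat s_j}, \tag{2.1b}$$

$$(\hat s_i,\ell_i)=\begin{cases}(s_i,\ i)&\text{if }\|s_i\|\ge\tau\|s_i-Q_is_i\|\quad\text{(a restart)},\\ (s_i-Q_is_i,\ \ell_{i-1})&\text{otherwise},\end{cases} \tag{2.1c}$$

$$B_{i+1}=B_i+\frac{(y_i-B_is_i)\,\hat s_i^T}{\hat s_i^Ts_i}. \tag{2.1d}$$

The two lemmas of this section require nothing of $F$. They apply to any iteration $i$ that is reached with $B_i$ nonsingular and $F(x_i)\ne0$, so that $s_i\neq 0$. Lemma 2.1 records the properties for which Gay and Schnabel designed the method.

**Lemma 2.1** The vectors $\hat s_{\ell_i},\dots,\hat s_i$ are nonzero and are the Gram–Schmidt orthogonalization of $s_{\ell_i},\dots,s_i$. In particular $i-\ell_i<n$. Moreover,

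$$\hat s_i^Ts_i=\|\hat s_i\|^2,\qquad \|\hat s_i\|\le\|s_i\|\le\tau\|\hat s_i\|, \tag{2.2a}$$

$$B_{i+1}s_j=y_j,\qquad \ell_i\le j\le i. \tag{2.2b}$$

**Proof:** By induction on $i$, the matrix $Q_i$ is the orthogonal projector onto the span of $s_{\ell_{i-1}},\dots,s_{i-1}$. So (2.1c) either continues the Gram–Schmidt process or begins it anew. In both cases $\hat s_i$ is an orthogonal projection of $s_i$. Together with the test in (2.1c) and $\tau>1$, this gives (2.2a) and $\hat s_i\ne0$. Finally, update $j$ makes $B_{j+1}s_j=y_j$, and the updates $k=j+1,\dots,i$ preserve this equation because $\hat s_k^Ts_j=0$. ∎

Now fix any matrix $J\in\mathbb R^{n\times n}$ and write

$$E_i=B_i-J,\qquad u_i=\hat s_i/\|\hat s_i\|,\qquad a_i=\|E_iu_i\|,\qquad b_i=\|E_{i+1}u_i\|.$$

Thus $a_i$ and $b_i$ are the errors in the direction $u_i$ before and after the update.

**Lemma 2.2** We have

$$\|E_{i+1}\|_F^2+a_i^2=\|E_i\|_F^2+b_i^2, \tag{2.3a}$$

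$$\|F(x_{i+1})\|\le(a_i+b_i)\|s_i\|. \tag{2.3b}$$

If $\|y_j-Js_j\|\le\eta\|s_j\|$ for $\ell_i\le j\le i$, then also

$$b_i\le n\tau^n\eta. \tag{2.3c}$$

**Proof:** By (2.1a), $y_i-B_is_i=F(x_{i+1})$. By (2.2a), the update therefore reads

$$E_{i+1}-E_i=\frac{F(x_{i+1})}{\|\hat s_i\|}\,u_i^T. \tag{2.4}$$

So $E_{i+1}$ and $E_i$ agree on vectors orthogonal to $u_i$. Computing their Frobenius norms in an orthonormal basis containing $u_i$ gives (2.3a). Applying (2.4) to $u_i$ and using $\|\hat s_i\|\le\|s_i\|$ gives (2.3b).

For (2.3c), put $v_j=s_j/\|s_j\|$ and write $u_i=\sum_{j=\ell_i}^i c_jv_j$. In the orthonormal basis $u_{\ell_i},\dots,u_i$, this is a triangular linear system of order at most $n$ for the $c_j$. Its diagonal entries are $\|\hat s_j\|/\|s_j\|\ge1/\tau$, so its determinant is at least $\tau^{-n}$. Its columns and its right-hand side are unit vectors, so Cramer's rule and Hadamard's inequality give $|c_j|\le\tau^n$. By (2.2b), $\|E_{i+1}v_j\|=\|y_j-Js_j\|/\|s_j\|\le\eta$. Hence $b_i\le\sum_j|c_j|\,\eta\le n\tau^n\eta$. ∎

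## 3. Local Q-Superlinear Convergence

We now add up the identities (2.3a). Theorem 3.1 has the hypotheses of Theorem 4.5 of [Gay & Schnabel, 1977] and gives each of its conclusions in quantitative form. We write $e_i=\|x_i-x^*\|$.

**Theorem 3.1** Suppose that $F:\mathbb R^n\to\mathbb R^n$ is differentiable on an open convex set $D$ containing a zero $x^*$ of $F$, that $J=F'(x^*)$ is nonsingular, and that for some $K\ge0$ and $\rho>0$,

$$\|F'(x)-J\|\le K\|x-x^*\|^\rho\qquad\text{for all }x\in D. \tag{3.1}$$

Fix $\tau>1$. Then there are $\varepsilon,\delta>0$ such that, whenever $e_0\le\varepsilon$ and $\|B_0-J\|_F\le\delta$, the algorithm is well defined and satisfies

$$\|B_i\|\le\tfrac54\|J\|,\qquad\|B_i^{-1}\|\le\tfrac43\|J^{-1}\|,\qquad e_{i+1}\le\tfrac12e_i, \tag{3.2a}$$

$$\sum_i\,(e_{i+1}/e_i)^2\le1, \tag{3.2b}$$

where the sum is over all iterations performed. In particular, the iterates either stop at $x^*$ or converge to $x^*$ Q-superlinearly.

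**Proof:** Put $\omega(r)=\|J^{-1}\|Kr^\rho$ and $\delta=1/(5\|J^{-1}\|)$. Choose $\varepsilon>0$ so small that $D$ contains the closed ball of radius $\varepsilon$ about $x^*$ and

$$n^3\tau^{2n}\sum_{\ell=0}^\infty\omega(2^{-\ell}\varepsilon)^2\le\frac1{64}. \tag{3.3}$$

This is possible because the series equals $\omega(\varepsilon)^2/(1-4^{-\rho})$. Note that (3.3) implies $\omega(\varepsilon)\le1/8$.

Replacing $F$ and $B_0$ by $J^{-1}F$ and $J^{-1}B_0$ replaces each $B_i$ by $J^{-1}B_i$ and leaves the steps unchanged. After a translation we may therefore assume that

$$x^*=0,\qquad J=I,\qquad\|E_0\|_F\le\tfrac15,\qquad F(x)=x+R(x),$$

where $R(0)=0$ and $\|R'(x)\|\le\omega(\|x\|)$. The mean value inequality gives

$$\|R(x)-R(z)\|\le\omega(r)\|x-z\|\qquad\text{for }\|x\|,\|z\|\le r\le\varepsilon. \tag{3.4}$$

In particular, for $\|x\|\le\varepsilon$ we have $\|R(x)\|\le\frac18\|x\|$ and $\|F(x)\|\ge\frac78\|x\|$. So $x^*$ is the only point of this ball at which the algorithm can stop.

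We show by induction that, for each $k$ reached by the algorithm,

$$\|E_k\|_F\le\tfrac14\qquad\text{and}\qquad e_{j+1}\le\tfrac12e_j\quad(0\le j<k). \tag{3.5}$$

This holds for $k=0$. Suppose that it holds for $k$ and that $F(x_k)\ne0$. Then $B_k=I+E_k$ is nonsingular, with $\|B_k\|\le\frac54$ and $\|B_k^{-1}\|\le\frac43$, so iteration $k$ is well defined. Since $B_kx_{k+1}=B_kx_k-F(x_k)=E_kx_k-R(x_k)$,

$$e_{k+1}\le\tfrac43\left(\tfrac14+\tfrac18\right)e_k=\tfrac12e_k.$$

Hence, for each $i\le k$, the points $x_{\ell_i},\dots,x_{i+1}$ have norm at most $2^{-\ell_i}\varepsilon$. Since $y_j-s_j=R(x_{j+1})-R(x_j)$, inequalities (3.4) and (2.3c) give $b_i\le n\tau^n\omega(2^{-\ell_i}\varepsilon)$. By Lemma 2.1, each integer occurs as $\ell_i$ for at most $n$ values of $i$. So (3.3) yields

$$\sum_{i=0}^kb_i^2\le\frac1{64}. \tag{3.6}$$

Summing (2.3a) over $i=0,\dots,k$, we obtain

$$\|E_{k+1}\|_F^2+\sum_{i=0}^ka_i^2=\|E_0\|_F^2+\sum_{i=0}^kb_i^2\le\frac1{25}+\frac1{64}<\frac1{16}. \tag{3.7}$$

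Thus $\|E_{k+1}\|_F\le\frac14$, which completes the induction. Undoing the scaling gives (3.2a).

Finally, (2.3b) and $\|s_i\|\le e_i+e_{i+1}\le\frac32e_i$ give, for the scaled problem,

$$\tfrac78\,e_{i+1}\le\|F(x_{i+1})\|\le\tfrac32(a_i+b_i)\,e_i.$$

Hence $(e_{i+1}/e_i)^2\le4(a_i+b_i)^2\le8(a_i^2+b_i^2)$. By (3.6) and (3.7), these numbers have sum at most $8\left(\frac1{16}+\frac1{64}\right)<1$, which proves (3.2b). ∎

Two further facts follow with no more work. First, applying the arithmetic–geometric mean inequality to the first $k$ terms of (3.2b) gives

$$e_k\le k^{-k/2}\,e_0$$

for every iterate with $k\ge1$, under the hypotheses of Theorem 3.1.

Second, the formula for $\omega$ served only to arrange (3.3). We may therefore replace (3.1) by $\|J^{-1}(F'(x)-J)\|\le\omega(\|x-x^*\|)$ for any nondecreasing $\omega$ with $\sum_\ell\omega(2^{-\ell})^2<\infty$, taking $\varepsilon=2^{-p}$ with $p$ large. This allows, for example, $\omega(r)=1/\log(1/r)$ for small $r$. A "square-Dini" condition of this kind is used by An [2026] for a different secant method.

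## 4. Comparison with Earlier Proofs

The proof in [Gay & Schnabel, 1977] has five stages after the basic properties of the method. The table shows what becomes of each.

| Gay and Schnabel | Present proof |
|---|---|
| Introduce projected differences $\hat y_i$ and bound $\hat y_i-J\hat s_i$ by an induction (their Lemma 4.3). | One use of Cramer's rule proves (2.3c), without the $\hat y_i$. |
| Derive a deterioration inequality with a factor $\sqrt{1-\theta_i^2}$ (their Lemma 4.4). | The identity (2.3a) is read off from the update. |
| Extend a linear convergence theorem of Broyden, Dennis, and Moré to updates with memory (their Theorem 4.2, whose proof is omitted). | The induction (3.5) is given in full. |
| Argue in two cases, according to whether the lower limit of the matrix errors is zero, citing a further result for one case. | Not needed: (3.7) already bounds $\sum a_i^2$. |
| Use Lemma 4.3 again to pass from $E_i\hat s_i$ to $E_is_i$, and then cite the Dennis–Moré theorem. | Not needed: (2.3b) bounds the next residual directly. |

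Burdakov and Kamandi [2018] prove a different theorem: global and superlinear convergence with a line search, under assumptions that include a Lipschitz Jacobian. For the matrix estimate they construct auxiliary interpolating matrices $A_k$, bound $A_k-F'(x_k)$, and bound the drift $A_{k+1}-A_k$. They then derive a perturbed recursion for $\|B_k-A_k\|_F$. To finish, they invoke a lemma on sequences and two convergence arguments from [Li & Fukushima, 2000].

In our proof the only interpolating matrix is $B_{i+1}$ itself, and the comparison matrix $J$ is fixed. There is consequently no drift and no cross term, and the recursion is an equality that can simply be summed.

## 5. Summary and Conclusions

We have proved the local Q-superlinear convergence of Broyden's method with projected updates under the original hypotheses of Gay and Schnabel, for every restart parameter $\tau>1$ and every Hölder exponent $\rho>0$. The proof rests on (3.7). The first term on its left side keeps the matrices nonsingular, and the second forces the superlinear rate.

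The tolerance $\delta$ on the initial matrix depends only on $\|F'(x^*)^{-1}\|$. The radius $\varepsilon$ supplied by (3.3) shrinks exponentially with $n$, and we do not claim that it is sharp.

## 6. References

An, Nguyen Thai (2026), "Secant Acceleration of DC Iterations," arXiv:2612.00895.

Broyden, C.G. (1965), "A Class of Methods for Solving Nonlinear Simultaneous Equations," *Math. Comput.* 19, pp. 577–593.

Broyden, C.G.; Dennis, J.E.; & Moré, J.J. (1973), "On the Local and Superlinear Convergence of Quasi-Newton Methods," *J. Inst. Math. Appl.* 12, pp. 223–245.

Burdakov, O. (1986), "On Superlinear Convergence of Some Stable Variants of the Secant Method," *Z. Angew. Math. Mech.* 66, pp. 615–622.

Burdakov, O.; & Kamandi, A. (2018), "Multipoint Secant and Interpolation Methods with Nonmonotone Line Search for Solving Systems of Nonlinear Equations," *Appl. Math. Comput.* 338, pp. 421–431; arXiv:1712.01142.

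Dennis, J.E.; & Moré, J.J. (1974), "A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods," *Math. Comput.* 28, pp. 549–560.

Gay, D.M.; & Schnabel, R.B. (1977), "Solving Systems of Nonlinear Equations by Broyden's Method with Projected Updates," NBER Working Paper No. 169. Also in *Nonlinear Programming 3*, Academic Press, 1978, pp. 245–281. Theorem numbers refer to the working paper.

Griewank, A. (1987), "The Local Convergence of Broyden-Like Methods on Lipschitzian Problems in Hilbert Spaces," *SIAM J. Numer. Anal.* 24, pp. 684–705.

Li, D.-H.; & Fukushima, M. (2000), "A Derivative-Free Line Search and Global Convergence of Broyden-Like Method for Nonlinear Equations," *Optim. Methods Softw.* 13, pp. 181–201.

Lin, D.; Ye, H.; & Zhang, Z. (2021), "Explicit Superlinear Convergence Rates of Broyden's Methods in Nonlinear Equations," arXiv:2109.01974.

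Ortega, J.M.; & Rheinboldt, W.C. (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

Schnabel, R.B. (1983), "Quasi-Newton Methods Using Multiple Secant Equations," Technical Report CU-CS-247-83, Dept. of Computer Science, University of Colorado, Boulder.
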